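# Limits of truncated renormalization group flows for stochastic nonlinear neuronal dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent approximations for noisy neurons follow from the functional renormalization group by truncating its hierarchy of vertices at some order $n$. We determine, up to a constant factor, how large $n$ can be. We consider the neuron $dx=(-lx+\beta x^2)dt+dW$ with noise intensity $D$ and a frequency-independent regulator. We treat both the vertex expansion with full frequency dependence and the vertex version of the Blaizot–Méndez-Galain–Wschebor (BMW) scheme proposed by Stapmanns et al. We prove that the flow of order $n$ becomes singular at a leak $l_n$ for which $l_n^3$ lies between two constant multiples of $n\beta^2D$. At fixed noise, all sufficiently high orders therefore have no solution. The highest usable order is of the size of the Kramers exponent $B=l^3/(3\beta^2D)$, and it is at most $(2e+o(1))B$ for the vertex BMW scheme. If all vertices up to a suitable order keep their frequency dependence, the mean in the well is obtained with an error exponentially small in $B$. The vertex BMW scheme, in contrast, predicts at every solvable order a response that precedes the stimulus, with relative weight at least of order $B^{-2}$. The breakdown persists for smooth contracting neurons that are quadratic near their fixed point. For a feedforward pair of tanh neurons, the truncations diverge at every noise level.

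## I. Introduction

The activity of a neuron is shaped jointly by noise and by its nonlinear gain. Fluctuations shift the mean activity and add memory to the response. Mean-field theory misses both effects, and the loop expansion recovers them as a series in the noise intensity. The functional renormalization group (fRG) [2] promises more. It lets the mean, the propagators and the interaction vertices adjust to one another, and its flow equation makes no reference to a small parameter.

Stapmanns et al. [1] brought this method to neuronal dynamics, using the Martin–Siggia–Rose–de Dominicis–Janssen (MSRDJ) formalism and a neuron with quadratic gain. They truncate the hierarchy after the three-point vertex. To reduce its cost, they recast the BMW approximation [3] as ordinary differential equations for the vertices. They find a modest improvement over one-loop theory and indicate how further vertices can be added. We ask how far this process can be continued.

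Other fields give reasons for caution. Morris [4] found that polynomial truncations of a fixed-point potential stop converging, and he traced this to singularities at complex fields. Koenigstein et al. [5] showed numerically that Taylor truncations of zero-dimensional flows can fail at high order. Bender et al. [6] found zero-dimensional Dyson–Schwinger truncations that approach wrong limits. The large-order behavior of the derivative expansion, a different approximation, is examined in [7]. For the BMW scheme, the two-point function is known to be exact to one loop [8], and the untruncated MSRDJ flow is known to preserve causality [9]. We know of no earlier proof that locates the order at which a nonlinear vertex hierarchy loses its solution, or of a lower bound on the BMW error that holds uniformly in that order.

We obtain both for the model of [1]. The starting point is that all terms of its flow have the same sign in the time domain, so that keeping a subset of them gives a lower bound. Sign arguments of this kind are classical in proofs that perturbation series diverge [10], and majorants for flow equations go back to Brydges and Kennedy [11]. Here we apply both ideas to the truncated flows, each of which resums infinitely many loop orders.

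## II. Results

### A. Outline of the paper

Sections II B and II C define the flow and its truncations. Section II D states the positivity property. Section II E locates the breakdown, and Section II F gives the accuracy that can be attained before it. Section II G turns to stable systems. The longer proofs are in the Appendix.

### B. The neuron model and its flow equations

We study
$$dx=(-lx+\beta x^2)\,dt+dW,\qquad \langle dW^2\rangle=D\,dt,\qquad l,\beta,D>0. \tag{1}$$
Its only dimensionless parameter is
$$\epsilon=\frac{\beta^2D}{l^3}=\frac1{3B}.$$
Here $B$ is the exponent of the Kramers rate for escape across $x=l/\beta$. In all derivations we choose units of $x$ and $t$ such that $\beta=\frac12$ and $D=4$, so that $\epsilon=l^{-3}$.

Let $y=-\tilde x$ be the negative of the response field. The frequency-independent regulator of [1] replaces $l$ by a larger leak $a$, which we use as the flow parameter. We write the effective action, including the regulator, as $y^{\mathrm T}(\partial_t+a)x-V[x,y]$. The bare value of $V$ is $\int(\frac12yx^2+2y^2)\,dt$. The Wetterich equation is
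$$-\partial_aV=\tfrac12\operatorname{Tr}(\sigma G),\qquad G=(K-V'')^{-1},$$
where $K$ is the Hessian of $y^{\mathrm T}(\partial_t+a)x$ and $\sigma=\partial_aK$ exchanges the two fields. The single-scale propagator $\dot G=G\sigma G$ equals $-\partial_aG$ at fixed $V''$.

For a word $\alpha$ in the letters $x,y$, the vertex $V_\alpha$ is the corresponding derivative of $V$ at $(x,y)=(\bar x,0)$. The running mean is $\bar x=V_y/a$. Vertices without a $y$-leg vanish in the exact theory [1] and are set to zero throughout. We regard each vertex as a measure in the time differences of its legs, with total variation $\|V_\alpha\|$. For a positive measure, this norm is the value at zero frequency. The vertices obey
$$-\frac{dV_\alpha}{da}=F_\alpha+v\,V_{\alpha x}^0,\qquad v=-\frac{d\bar x}{da}=\frac{\bar x+F_y}{a-V_{yx}^0}. \tag{2}$$
The superscript $0$ means that the last leg has frequency zero. The term $F_\alpha$ is a sum of one-loop rings,
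$$F_\alpha=\tfrac12\sum_{(I_1,\dots,I_r)}\operatorname{Tr}\big[\dot G\,V_{I_1}G\,V_{I_2}\cdots G\,V_{I_r}\big]. \tag{3}$$
The sum runs over ordered partitions of the legs of $\alpha$ into nonempty sets, and $V_I$ carries the legs in $I$ and two loop legs. The susceptibility of the neuron is $1/(a-V_{yx}^0)$.

### C. Truncation schemes

A vertex has type $(p,q)$ if it has $p$ $y$-legs and $q$ $x$-legs. A *truncation of order* $n\ge3$ keeps

- all types $(1,q)$ with $1+q\le n$,
- the noise vertex $(2,0)$,
- any chosen collection of further types with $p\ge2$ and $p+q\le n$.

All other vertices are set to zero. The truncation is *complete* if it keeps all types with $p\geq1$ and $p+q\le n$. Reference [1] uses the smallest truncation of order three.

The *full-frequency scheme* applies a truncation directly to (2) and (3).

The *vertex BMW scheme* works with the Hessian $\Sigma_{ij}(t;\xi,\eta)$ of $V$ in the constant background $(\bar x+\xi,\eta)$. Its derivatives $\partial_x=\partial_\xi$ and $\partial_y=\partial_\eta$ add legs of frequency zero. In the flow of $\Sigma$, every leg attached to $\dot G$ is evaluated at frequency zero [1,3]. In the time domain this gives
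$$F_{ij}=\tfrac12\dot G_{cd}(0)\,\partial_c\partial_d\Sigma_{ij}+\partial_c\Sigma_{ic'}*\big(\dot G_{cd}\,G_{c'd'}\big)*\partial_d\Sigma_{d'j}. \tag{4}$$
Repeated indices are summed, $*$ is convolution, and the propagators depend on the background. We call the two terms the tadpole and the bubble. Equation (4) is expanded in $(\xi,\eta)$, and the Taylor coefficients of the retained types are kept. The term $F_y$ is still given by (3), since it only involves $\partial_y\Sigma$.

Both schemes start from the bare vertices at $a=\Lambda$. We say that a scheme *reaches* the leak $l$ if its flows exist down to $a=l$ for all $\Lambda>l$ and converge there, as $\Lambda\to\infty$, to finite vertices with finite susceptibility. Let $l_n$ be the infimum of the leaks that are reached.

### D. Positivity of the flow

Multiply each $F$ in (2) by a counting parameter $\hbar$, and solve the truncated system as a formal series $\sum_L\hbar^LV^{[L]}$. We call $V^{[L]}$ the $L$-loop term of the scheme. Appendix A proves the following for every scheme above.

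**Lemma.** The flows and all their $L$-loop terms are positive measures. They increase as $a$ decreases and as $\Lambda$ increases. The flow from $\Lambda$ exists down to $l$ if and only if its series at $a=l$, $\hbar=1$ has a finite sum with $\|V_{yx}\|<l$. It then equals this sum. The scheme reaches $l$ if and only if the same condition holds for $\Lambda=\infty$. In that case the norm of the $L$-loop term of type $(p,q)$ is a constant times $a^{4-2p-q-3L}$.

In particular, a single term with $\|V^{[L]}_{yx}\|>l$ for $\Lambda=\infty$ rules out reaching $l$. All flows with sufficiently large finite $\Lambda$ then also end before $l$.

### E. Breakdown at high order

**Result 1.** There is a universal constant $c>0$ such that, for the model (1), both schemes and every truncation of order $n\ge3$,
$$c\,n\le\frac{l_n^3}{\beta^2D}\le10^6\,n. \tag{5}$$
Every $l>l_n$ is reached. As $l\downarrow l_n$, the susceptibility or a vertex diverges at zero frequency. For the vertex BMW scheme with any truncation, and for the complete full-frequency scheme,
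$$\frac{l_n^3}{\beta^2D}\ge d_L^{1/L}\quad\text{for }1\le L\le \frac n2,\qquad d_L=\frac{2\cdot3^{L-1}(L-1)!}{3L-1}. \tag{6}$$

Stirling's formula gives $d_L^{1/L}\sim3L/e$. The schemes in (6) can therefore reach a given neuron only if
$$n\le(2e+o(1))\,B,\qquad B\to\infty.$$
For $l=0.5$, $D=0.17$ and $\beta=0.15$, the parameters of Fig. 1C,D in [1], one has $d_{36}\epsilon^{36}>1$. This excludes all orders $n\ge72$.

The mechanism is easiest to see in the vertex BMW scheme. Take $\Lambda=\infty$, and let $M^{[L]}(\xi)$ be the $L$-loop term of $\int\Sigma_{yx}(t;\xi,0)\,dt$. Write $P\succeq_kQ$ if each Taylor coefficient of $P$ up to degree $k$ is at least that of $Q$. With bare vertices and $m=a-\xi$, the propagators at $\eta=0$ are
$$G_{xy}(t)=1_{t>0}\,e^{-mt},\qquad G_{xx}(t)=\frac2m e^{-m|t|}.$$
The bubble with bare vertices contributes $-\partial_a\int G_{xx}G_{xy}\,dt=2m^{-3}$. The tadpole contains $\frac12\dot G_{xx}(0)=m^{-2}$. All remaining terms are positive, so
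$$-\partial_aM^{[1]}\succeq_{n-2}2m^{-3},\qquad -\partial_aM^{[L+1]}\succeq_{n-2}m^{-2}\,\partial_\xi^2M^{[L]}.$$
Since $d_1=1$ and $(3L+2)d_{L+1}=3L(3L-1)d_L$, induction gives
$$M^{[L]}\succeq_{n-2L}d_L\,m^{1-3L}.$$
At $\xi=0$ we obtain $\|V_{yx}^{[L]}\|\ge d_L\epsilon^L l$ whenever $2L\le n$. The Lemma yields (6), and with it the lower bound in (5) for this scheme.

Thus every two additional orders admit one more loop of a factorially growing series, and no term of the opposite sign can compensate for it. The upper bound in (5) is proved in Appendix B. The lower bounds for the full-frequency scheme are proved in Appendices C and D.

### F. Accuracy below the breakdown

The two schemes break down on the same scale, but they behave differently before that point. Let $R=G_{xy}$ be the response function at $a=l$, for $\Lambda=\infty$.

**Result 2.** Consider the complete full-frequency scheme for (1). Suppose $\gamma=10^6n\epsilon\le1$, and put $L=\lfloor n/2\rfloor$. The mean and the response function exceed the partial sums of their exact loop series through $L$ loops by nonnegative remainders. These are at most $\gamma^{L+1}l/\beta$ for the mean and $2\gamma^{L+1}/l$ for the time integral of the response.

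Let $\mu$ be the mean of the Boltzmann density of (1) restricted to the well $x<l/\beta$. For $n=\lfloor10^{-6}/(16\epsilon)\rfloor$ and sufficiently large $B$,
$$|\bar x-\mu|\le\frac l\beta\,e^{-c'B},$$
with a universal constant $c'>0$.

**Result 3.** For the model (1), every vertex BMW truncation of any order $n\ge3$ that reaches $l$ satisfies
$$\int_{-\infty}^0R(t)\,dt\ \ge\ \frac{\epsilon^2}{504\,l}. \tag{7}$$

The proofs are in Appendices D and E. The true response vanishes before the stimulus, so (7) bounds the error from below. The first term neglected by one-loop theory is also of order $\epsilon^2/l$. Adding vertices to the BMW scheme can therefore reduce the prefactor of the error in the response, but never its order in the noise.

The cause is the vertex $\partial_y\Sigma_{xx}$, called type 1 in [1]. Setting the frequency of its response leg to zero makes it symmetric in time. It then no longer enforces that the response leg comes last.

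### G. Stable dynamics

The neuron (1) eventually escapes, and one might suspect that the breakdown only reflects this. The following examples show that the truncations also fail without escape.

**Result 4.**

(i) The lower bounds in Result 1 hold for every smooth drift $-lx+\beta x^2+O(x^3)$ whose higher Taylor coefficients at zero are nonnegative. This includes exponential nonlinearities. It also includes smooth drifts $f$ that agree with (1) near zero and satisfy $f'\le-l/2$ everywhere.

(ii) For the network
$$dx_1=-lx_1\,dt+dW_1,\qquad dx_2=(-lx_2+J\tanh x_1)\,dt+dW_2,$$
with independent noises of intensity $D$, apply the same regulator to both neurons. In both schemes, the predicted effective coupling from neuron 1 to neuron 2 is unbounded as $n\to\infty$, for all $l,D>0$ and $J\ne0$.

For (i), note that a truncated flow depends on the drift only through its Taylor coefficients at zero. Additional positive bare vertices increase every term of the series for every $\Lambda$.

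For (ii), the field $x_2$ appears only in the kinetic term, so $G_{y_2c}=0$ unless $c=x_2$. Vertices with three or more legs carry only the fields $y_2$ and $x_1$, and the flow preserves this. Every loop line therefore joins two $x_1$-legs, and every vertex of a ring must carry an external $y_2$-leg. Moreover, $\bar x_1=0$.

It follows that the vertices $g_q$ with one $y_2$-leg and $q$ $x_1$-legs stay local in time and flow by the tadpole alone. In terms of $s=D/(2a)$,
$$\frac{dg_q}{ds}=\tfrac12g_{q+2},\qquad g_q=0\ \text{ for }q\ge n.$$
The effective coupling at $a=l$ is
$$g_1=J\sum_{2k+1<n}\frac{\tanh^{(2k+1)}(0)}{k!}\Big(\frac D{4l}\Big)^k.$$
The partial fraction expansion of $\tanh$ gives $|\tanh^{(2k+1)}(0)|\ge2(2k+1)!\,(2/\pi)^{2k+2}$. The terms of the sum are thus unbounded, and so are its partial sums. The exact coupling is $J\langle\tanh'x_1\rangle$.

Before Taylor expansion, the flow in (ii) is the heat equation, whose bounded solution gives the exact coupling. The divergence arises solely from replacing this partial differential equation by ordinary ones. Its mechanism is that of Kovalevskaya's classical example [12].

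## III. Discussion

We have established three limits for the fRG treatment of the quadratic neuron with a frequency-independent regulator.

First, the vertex hierarchy has a last usable order, and this order is proportional to the Kramers exponent up to constants. Although the exact flow equation contains no small parameter, its truncations do. That parameter is $n\beta^2D/l^3$.

Second, the singularity of a truncated flow does not locate a transition of the neuron. Reference [1] argues that fluctuations move the critical point to a nonzero leak. Each truncation does become singular at a positive leak, but this leak tends to infinity as $n^{1/3}$. The same happens for contracting neurons that have no transition.

Third, the frequency dependence of the vertices decides what can be gained before the breakdown. Keeping all of it permits exponential accuracy. The BMW reduction limits the accuracy of the response to the order of one-loop theory. None of this conflicts with the good numerical agreement found in [1] at order three.

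Several questions remain open. The constants in (5) are far apart, and we have not shown that $l_n^3/n$ converges. The lower bounds need Taylor coefficients of one sign, so they do not cover the bistable cubic model of [1]. They also do not cover frequency-dependent regulators, or a breakdown of the original BMW partial differential equation. For that equation, the feedforward example suggests that keeping the full dependence on the background field can be worth its cost.

## IV. Appendix

### A. Positivity and the loop series

Suppose $\|V_{yx}\|<a$, and put $R_0(t)=1_{t>0}e^{-at}$. The propagators at the expansion point are
$$G_{xy}=R_0+R_0*V_{yx}*R_0+\cdots,\qquad G_{yx}(t)=G_{xy}(-t),$$
$$G_{xx}=G_{xy}*V_{yy}*G_{yx},\qquad G_{yy}=0.$$
They are integrable and bounded. Hence $\dot G$ is bounded and continuous, and its equal-time value is unambiguous.

Removing the line $\dot G$ from a ring leaves a chain. The norm of the ring is therefore at most $\|\dot G\|_\infty$ times the norms of its vertices and the $L^1$ norms of its other lines. The terms obtained from (4) satisfy the same bound.

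The right-hand side of the truncated system is thus a series of bounded multilinear maps, each of which sends positive measures to positive measures. It is continuous in $a$ and Lipschitz on bounded sets on which $a-\|V_{yx}\|$ is bounded away from zero. Picard iteration gives a unique positive solution, which continues until it leaves every such set.

The formal series is determined recursively. Because $V_{yx}^{[0]}=0$, the term $V_y^{[L]}$ is an integral from $a$ to $\Lambda$ of lower-order terms. It determines $v^{[L]}$, and then all other $L$-loop vertices follow by integration. Every integrand is positive. This proves positivity and monotonicity in $a$ and $\Lambda$.

Suppose the series converges at $l$ with $\|V_{yx}\|<l$. It then does so on $[l,\Lambda]$, and its sum solves the integrated flow equation by monotone convergence. By uniqueness, the sum is the flow. Conversely, induction in the order just described shows that every positive solution dominates all partial sums. This proves the criterion for finite $\Lambda$. The criterion for $\Lambda=\infty$ follows by monotone convergence.

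Measuring $t$, $x$ and $y$ in units of $a^{-1}$, $a$ and $a^2$ turns the action into $a^3$ times the action with leak one. By induction, the $L$-loop norms for $\Lambda=\infty$ therefore scale as $a^{4-2p-q-3L}$. For $L,p\ge1$ this exponent is negative, so the defining integrals converge. This completes the proof of the Lemma.

By monotonicity, all leaks above $l_n$ are reached. Suppose the vertices and the susceptibility stayed bounded as $l\downarrow l_n$. The flow for $\Lambda=\infty$ could then be continued below $l_n$ as a positive solution. It would dominate the series there, contrary to the definition of $l_n$.

### B. Existence of the flow for $n\epsilon\le10^{-6}$

Fix a finite $\Lambda$, and use at each $a$ the units of Appendix A. In this subsection $\epsilon$ denotes the running value $a^{-3}$, which is at most $10^{-6}/n$. A prime on $A$ or $w$ denotes $-a\,d/da$.

For a vertex of type $(p,q)$, put
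$$u_\alpha=a^{2p+q-1}\|V_\alpha-V_\alpha^{\rm bare}\|.$$
Its rescaled norm is the bare one plus $\epsilon u_\alpha$. Define $w=aV_y$ and
$$u(z)=\sum_{k=0}^{n-2}\frac{z^k}{k!}\sum_{|\alpha|=k+2}u_\alpha,\qquad H(z)=3z+\epsilon u(z).$$
The term $3z$ accounts for the three orderings of the bare cubic vertex. We absorb the bare noise vertex into the free propagator. Summed over entries, this propagator has $L^1$ norm $6$ and supremum norm $4$.

In powers of the background, the $L^1$ norm of $G$ is majorized by $6/(1-6H)$, and the supremum norm of $\dot G$ by $24/(1-6H)^2$. In (3), two distinguished legs sit either on one vertex or on two. These cases obey the same bounds as the tadpole and the bubble in (4). In both schemes, the rescaled rings with at least two legs are therefore majorized by
$$\frac{12H''}{(1-6H)^2}+\frac{144H'^2}{(1-6H)^3}.$$
The rescaled one-leg ring $r=a^2F_y$ is at most $12H'(0)/(1-6H(0))^2$. The shift terms are majorized by $\nu H'$, where $\nu=v/\epsilon$.

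Set $\rho=1/72$, $A=u(\rho)$ and $A_1=\rho u'(\rho)$. Since $u$ has nonnegative coefficients and degree below $n$,
$$A_1\le nA,\qquad\rho^2u''(\rho)\le nA_1.$$
As long as $\epsilon A\le1/24$, we have $H(\rho)\le1/12$, $H'(0)\le6$ and $\|V_{yx}\|\le a/24$. Equation (2) then gives
$$r\le288,\qquad\nu\le\tfrac{24}{23}(w+288),\qquad w'\le-w+288+\tfrac{\nu}{24}.$$
Since $w$ starts at zero, it follows that $w\le315$ and $\nu\le630$.

The rescaling contributes $-(2p+q-1)u_\alpha$ to the flow of $u_\alpha$. For a vertex with $k+2$ legs, $2p+q-1\ge k+2$, because $p\ge1$. Hence
$$A'\le-2A-A_1+48H''(\rho)+1152H'(\rho)^2+630H'(\rho).$$
We insert
$$H''(\rho)\le\frac{n\epsilon A_1}{\rho^2},\qquad H'(\rho)=3+\frac{\epsilon A_1}\rho,\qquad H'(\rho)^2\le18+\frac{n\epsilon A_1}{12\rho^2},$$
and obtain
$$A'\le-2A+22626-A_1\Big(1-\frac{144\,n\epsilon}{\rho^2}-\frac{630\,\epsilon}\rho\Big).$$
The bracket is positive for $n\ge3$ and $n\epsilon\le10^{-6}$. Thus $A\le11313$, and the condition $\epsilon A\le1/24$ is never saturated.

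The flow therefore exists down to $l$, with bounds independent of $\Lambda$. This proves the upper bound in (5). We also record that $-d\|V_{yx}\|/da\ge v$, because of the bare cubic vertex. Consequently,
$$\bar x\le\|V_{yx}\|\le l/24\qquad\text{for }n\epsilon\le10^{-6}. \tag{8}$$

### C. Breakdown with full frequency dependence

We prove the lower bound in (5) for an arbitrary truncation. The one-loop term gives $\|V_{yx}\|\ge l^{-2}$, so $l_n\ge1$ and it suffices to consider large $n$.

Let $U_q(d\tau_1\cdots d\tau_q)$ be the vertex of type $(1,q)$, with its $y$-leg at time zero and its $x$-legs at times $-\tau_i$. Define
$$b_q(\kappa)=\frac1{q!}\int_{\tau_i\ge0}e^{-\kappa\sum_i\tau_i}\,U_q(d\tau).$$
This is the coefficient of $z^q$ in $\delta V/\delta y(0)$, evaluated on the deflection $\xi(t)=z\,1_{t\le0}\,e^{\kappa t}$.

In the flow of $b_q$ we keep only those rings in which the vertex carrying $y$ has two $x$-legs in the loop. We replace all other vertices and all propagators by bare ones. The two loop legs, at times $-\tau$ and $-\tau'$ with $0\le\tau\le\tau'$, are then joined by $\frac12\dot C$. Here $\dot C$ is $-\partial_a$ of the covariance of a linear neuron with leak $a-\xi(t)$:
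$$\dot C=4\int_0^\infty(\tau'-\tau+2h)\,e^{-a(\tau'-\tau+2h)}\exp\Big(\int_{-\tau'-h}^{-\tau}\xi+\int_{-\tau'-h}^{-\tau'}\xi\Big)\,dh.$$
For $\kappa\ge a$, its coefficients in $z$ satisfy
$$[z^0]\dot C\ge\frac2{a^2}e^{-\kappa(\tau+\tau')},\qquad[z^3]\dot C\ge\frac{e^{-3\kappa(\tau+\tau')/2}}{30a^2\kappa^3}.$$
Both bounds use $\tau'-\tau+2h\ge2h$ in the prefactor. For the second, restrict to $h\ge1/a$, where the first integral of $\xi$ is at least $z(1-e^{-1})e^{-\kappa\tau}/\kappa$. Then use $\int_{1/a}^\infty2he^{-2ah}dh=3e^{-2}/(2a^2)$ and $a(\tau'-\tau)+3\kappa\tau\le\frac32\kappa(\tau+\tau')$.

The first bound transfers weight to lower vertices:
$$-\frac{db_q(\kappa)}{da}\ge\frac{(q+2)(q+1)}{a^2}\,b_{q+2}(\kappa). \tag{9}$$
The second transfers weight to higher ones. It leaves $U_q$ with decay rate $3\kappa/2$ on two legs and $\kappa$ on the others. Since $U_q$ is symmetric, we may average this weight over permutations of the legs. The inequality between arithmetic and geometric means gives
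$$-\frac{db_{q+1}(\kappa)}{da}\ge\frac{q(q-1)}{60a^2\kappa^3}\;b_q\Big(\frac{q+1}q\,\kappa\Big). \tag{10}$$
Both inequalities hold whenever the vertices involved are retained.

Let $N\in\{n-2,n-1\}$ be odd, and suppose a flow with $\Lambda\ge2l$ exists down to $l$. On $3l/2\le a\le2l$, iterate (10) with the rates $\kappa_q=2lN/q$, starting from the bare bound $b_2\ge\frac12$. At $a=3l/2$ this gives
$$b_N(2l)\ge\frac12\,\frac{(N-1)!\,(N!/2)^3}{(3840\,l^4N^3)^{N-2}}.$$
On $l\le a\le3l/2$, iterate (9) with $\kappa=2l$ a total of $j=(N-1)/2$ times. Since $b_1\le\|V_{yx}\|<l$ at $a=l$,
$$1>\frac{N!^4\,(N-1)!}{16\cdot8^j\,3840^{N-2}\,j!\,N^{3N-6}}\;l^{-(9N-15)/2}\ \ge\ (c_1N)^{3N/2}\,l^{-(9N-15)/2}.$$
Here $c_1>0$ is universal, by $N!\ge(N/e)^N$ and $j!\le N^{N/2}$. If $c_1N>1$, this forces $l>1$ and then $l^3>c_1N$. This proves the claim.

### D. Complete truncations and the exact loop series

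We use the standard fact that the loop expansion of the effective action solves the untruncated hierarchy order by order [2,13]. Its loop terms vanish as $a\to\infty$, so they obey the recursion of Appendix A with $\Lambda=\infty$.

In the complete full-frequency scheme, the $L$-loop term of a $k$-leg vertex is exact whenever
$$k+2L\le n+2.$$
This holds for $L=0$, since the bare vertices have at most three legs. For $L\ge1$, the rings involve at most $k+2$ legs and at most $L-1$ loops. The shift term involves $k+1$ legs and at most $L-1$ loops, together with $v$ through order $L$. Induction, treating $k=1$ first at each order, proves the statement. In particular, the mean and the response are exact through $\lfloor n/2\rfloor$ loops.

The loop series of the mean is the Laplace expansion of the mean $\mu(a)$ of the density proportional to $\exp(-ax^2/4+x^3/12)$ on $x<2a$. Indeed, both sets of formal moments satisfy the stationary Fokker–Planck moment equations, which determine them order by order.

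Up to boundary terms of size $\mathrm{poly}(a)\,e^{-a^3/3}$, integration by parts gives $\langle x^2\rangle=2a\mu$ and $\langle x^3\rangle=4a^2\mu-4$. To the same accuracy, $d\mu/da=-\frac14(\langle x^3\rangle-\mu\langle x^2\rangle)$. We obtain a Riccati equation of Airy type,
$$\frac{d\mu}{da}=1-a^2\mu+\tfrac12a\mu^2+O\big(\mathrm{poly}(a)\,e^{-a^3/3}\big). \tag{11}$$
The coefficients of $\mu\sim\sum_{k\ge1}c_ka^{1-3k}$ therefore satisfy
$$c_1=1,\qquad c_{k+1}=(3k-1)c_k+\tfrac12\sum_{i+j=k+1}c_ic_j.$$
Since $d_{k+1}\le(3k-1)d_k$, we have $c_k\ge d_k$. The inequality $\|V_{yx}\|\ge\bar x$ in (8) holds term by term. Hence $\|V_{yx}^{[L]}\|\ge d_L\epsilon^Ll$ for $L\le n/2$, which proves (6) for this scheme.

We now prove Result 2. By the Lemma, $\bar x/l$ and $l\int R\,dt=l/(l-\|V_{yx}\|)$ are power series in $\epsilon$ with nonnegative coefficients. By (8), their sums at $\epsilon=10^{-6}/n$ are at most $1/24$ and $24/23$. Their tails beyond order $L$ are thus at most $\gamma^{L+1}$ times these numbers. The terms through order $L$ are exact, which proves the first assertion. The same argument shows that $c_k\le(10^6n)^k$ for $k\le L$.

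Finally, take $n=\lfloor10^{-6}l^3/16\rfloor$, so that $\gamma\le1/16$, and put $S(a)=\sum_{k\le L}c_ka^{1-3k}$. For $l/2\le a\le l$ we have $10^6na^{-3}\le\frac12$ and $0\le S\le a/24$. The function $S$ satisfies the Riccati equation in (11) with a residual of size at most $(3L+a^3L^2)2^{-L}$.

For large $l$ we also have $|\mu|\le1$ on this interval. The difference $\mu-S$ then obeys a linear equation with damping rate
$$a^2-\tfrac12a(\mu+S)\ge\tfrac12a^2$$
and a source that is exponentially small in $l^3$. Integrating from $l/2$ to $l$ shows that $|\mu(l)-S(l)|$ is exponentially small in $l^3$. Together with $0\le\bar x-S(l)\le l\,16^{-L-1}$, this proves the second assertion.

### E. Response before the stimulus

We first compute the one-loop term of $\partial_y\Sigma_{xx}$. With bare vertices, the tadpole vanishes and the bubble in (4) is
$$F_{xx}=-\partial_a\big(G_{xx}G_{yy}+G_{xy}G_{yx}\big).$$
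In the background $(0,\eta)$ the bare Hessian contains $\Sigma_{xx}=\eta\,\delta(t)$. For $t<0$, to first order in $\eta$,
$$G_{yy}=\frac{\eta\,e^{at}}{2a},\qquad G_{xy}=\frac{\eta\,e^{at}}{a^2}.$$
These multiply $G_{xx}=2e^{at}/a$ and $G_{yx}=e^{at}$. By symmetry in $t$,
$$\partial_y\Sigma_{xx}^{[1]}(t)=\frac2{a^2}\,e^{-2a|t|}.$$
This vertex has type $(1,2)$, so every truncation retains it.

In the flow of $\Sigma_{yx}$, keep only the bubble term
$$\partial_x\Sigma_{yx}*(\dot G_{xy}G_{xx})*\partial_y\Sigma_{xx}.$$
Bound its last factor below by the one-loop term and the other factors by their bare values. For $t<0$,
$$-\frac{d\Sigma_{yx}(t)}{da}\ge\int_0^\infty\frac{2h}a e^{-2ah}\,\frac2{a^2}e^{-2a(h-t)}\,dh=\frac{e^{2at}}{4a^5}.$$
At $a=l$, positivity gives $R\ge R_0*\Sigma_{yx}*R_0$, where $(R_0*R_0)(h)=h\,e^{-lh}$ for $h>0$. Therefore
$$\int_{-\infty}^0R\,dt\ge\int_l^\infty\frac{da}{8a^6(l+2a)^2}\ge\int_l^\infty\frac{da}{72a^8}=\frac1{504\,l^7}=\frac{\epsilon^2}{504\,l}.$$
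This proves Result 3.
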